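# A short proof of stability inequalities for discounted Markov controlled processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A policy that is optimal for an approximate noise distribution is used to control a discounted Markov process with bounded rewards. Under compactness-continuity conditions, Gordienko and Ruiz de Chavez bounded the resulting loss in the total variation metric and, under additional Lipschitz conditions, in the Dudley metric. We derive both bounds, with the same assumptions and constants, from one telescoping identity. Once the optimal policies are given, the proof needs no contraction operators, no value iteration, and no optimality equation for the approximating process. A three-state example shows that the leading factor in the Dudley bound cannot be reduced.

**Keywords:** discounted reward, stability index, discrepancy function, Dudley metric

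**MSC 2020:** 90C31, 90C40, 93E20

## 1 Introduction

A controller who does not know the law of the disturbances usually optimizes an approximate model and then applies the resulting policy to the real process. The reward lost in this way is called the *stability index*. Estimates of this kind go back to [2,3], and the discounted criterion was studied, among other works, in [4,5].

For bounded rewards, Gordienko and Ruiz de Chavez [1] proved two such estimates. The main one (Theorem 2 below) is in terms of the Dudley metric, and so it is useful when the approximation is an empirical distribution. It requires Lipschitz conditions in addition to compactness and continuity. Its proof in [1] has three stages:

- the two optimality operators and their contraction property are used to compare the optimal value functions $V_*$ and $\tilde V_*$ of the two models;
- this comparison is converted into a bound on the loss of the policy;
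- $V_*$ is shown to be Lipschitz by induction along value iteration and a passage to the limit.

The other routes known to us also begin by comparing optimal values. This is so in Bozkurt et al. [6, Lemmas 2 and 3, Theorem 2] and in Zhou et al. [7]. For finite models, one can also combine the bounds of Azar et al. [8, Lemma 2] with the greedy-policy estimate of Singh and Yee [9]. In each case, the Lipschitz continuity of $V_*$ is a separate ingredient (see [10]).

In this note, $\tilde V_*$ is not used at all. We sum the nonnegative one-step discrepancies of the *real* problem along the *approximating* process and keep only the first term. The single line (3.11) then replaces the comparison of optimal values and shows directly that each chosen action is nearly optimal. The third stage is replaced by one inequality of the form $M\le\alpha M$.

The inequalities themselves are not new, and the tools are classical. The discrepancy function and its telescoping sum come from adaptive control [11,12], and they are used along the real process in [1]. In reinforcement learning, they appear as the performance difference lemma [13] and as reward shaping [14]. The Lipschitz argument borrows the doubling of variables from the theory of viscosity solutions [15]. The earlier argument closest to ours is that of [8], which is discussed in Remark 3.2.

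## 2 Setting of the problem

We keep the setting of [1]. The state space $(\mathfrak X,d)$, the action space $A$, and the noise space $(\mathbf S,\rho)$ are complete separable metric spaces. The actions admissible at $x$ form a nonempty compact set $A(x)\subset A$, and the set $\mathbb K=\{(x,a):a\in A(x)\}$ is measurable. For a measurable $F:\mathfrak X\times A\times\mathbf S\to\mathfrak X$, the real and the approximating processes are

$$X_t=F(X_{t-1},a_t,\xi_t),\qquad \tilde X_t=F(\tilde X_{t-1},\tilde a_t,\tilde\xi_t),\qquad t=1,2,\dots. \tag{2.1}$$

Here $(\xi_t)$ and $(\tilde\xi_t)$ are i.i.d. sequences with laws $G$ and $\tilde G$, and with generic elements $\xi$ and $\tilde\xi$.

A *policy* $\pi$ chooses each admissible action as a measurable function of the history. It is *stationary* if it always chooses $f(z)$ in state $z$, for one measurable function $f$. We then identify the policy with $f$.

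Fix $\alpha\in(0,1)$ and a measurable one-step reward $r$. Throughout, we assume that

$$|r(x,a)|\le b<\infty,\qquad (x,a)\in\mathbb K. \tag{2.2}$$

For the initial state $x$, put

$$V(x,\pi)=\mathbb E_x^\pi\sum_{t=1}^\infty\alpha^{t-1}r(X_{t-1},a_t),\qquad V_*(x)=\sup_\pi V(x,\pi).$$

Define $\tilde V(x,\pi)$ in the same way for the approximating process. All these quantities are bounded in absolute value by $b/(1-\alpha)$. A policy is *optimal* if it maximizes the total reward for every initial state.

For bounded measurable $u:\mathfrak X\to\mathbb R$, write

$$Pu(x,a)=\mathbb E\,u[F(x,a,\xi)],\qquad \tilde Pu(x,a)=\mathbb E\,u[F(x,a,\tilde\xi)].$$

The supremum norm is denoted by $\|\cdot\|$.

**Assumption 1.** For each $x\in\mathfrak X$ and each bounded measurable $u$, the functions $r(x,\cdot)$, $Pu(x,\cdot)$, and $\tilde Pu(x,\cdot)$ are continuous on $A(x)$.

Under (2.2) and Assumption 1, there are stationary policies $f_*$ and $\tilde f_*$ that are optimal for the real and the approximating process, respectively [12, Ch. 2]. This textbook fact is needed to define the *stability index*

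$$\Delta(x)=V(x,f_*)-V(x,\tilde f_*),\qquad x\in\mathfrak X. \tag{2.3}$$

It is the only result of control theory that we quote.

## 3 The results

For measurable $\varphi:\mathbf S\to\mathbb R$, let $\operatorname{Lip}\varphi$ be its least Lipschitz constant. The total variation metric and the Dudley metric are

$$\mathbb V(G,\tilde G)=\sup_{\|\varphi\|\le1}|\mathbb E\varphi(\xi)-\mathbb E\varphi(\tilde\xi)|,\qquad \mathbf d(G,\tilde G)=\sup_{\|\varphi\|+\operatorname{Lip}\varphi\le1}|\mathbb E\varphi(\xi)-\mathbb E\varphi(\tilde\xi)|. \tag{3.1}$$

For a stationary $f$ and a bounded measurable $h:\mathbb K\to\mathbb R$, set

$$R_fh(x)=\mathbb E_x^f\sum_{t=1}^\infty\alpha^{t-1}h(X_{t-1},a_t),$$

and let $\tilde R_fh$ be the same sum along the approximating process. Thus, $V(\cdot,f)=R_fr$ and $\tilde V(\cdot,f)=\tilde R_fr$. Both sums involve only the values $h(z,f(z))$, and both are bounded by $\|h\|/(1-\alpha)$.

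Our tool is the following identity, valid for every bounded measurable $u:\mathfrak X\to\mathbb R$:

$$R_f(u-\alpha Pu)=u,\qquad \tilde R_f(u-\alpha\tilde Pu)=u. \tag{3.2}$$

Indeed, $\xi_t$ is independent of $(X_{t-1},a_t)$, so $\mathbb E_x^fPu(X_{t-1},a_t)=\mathbb E_x^fu(X_t)$. Hence, the first $n$ terms on the left add up to $u(x)-\alpha^n\mathbb E_x^fu(X_n)$, which tends to $u(x)$. The second equality is the first one with $\tilde G$ in place of $G$.

**Theorem 1** ([1, Theorem 1]). *Under* (2.2) *and Assumption* 1,

$$\sup_{x\in\mathfrak X}\Delta(x)\le\frac{2\alpha b}{(1-\alpha)^2}\,\mathbb V(G,\tilde G). \tag{3.3}$$

*Proof.* Fix a stationary $f$ and put $u=V(\cdot,f)$. Conditioning on $X_1$ shows that $r=u-\alpha Pu$ at the points $(x,f(x))$. By (3.2),

$$\tilde V(\cdot,f)=\tilde R_f(u-\alpha Pu)=V(\cdot,f)+\alpha\tilde R_f(\tilde Pu-Pu).$$

Since $\|u\|\le b/(1-\alpha)$, the last term has norm at most $\alpha b(1-\alpha)^{-2}\,\mathbb V(G,\tilde G)$. Apply this with $f=f_*$ and $f=\tilde f_*$, and use $\tilde V(x,f_*)\le\tilde V(x,\tilde f_*)$. □

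This argument does not extend to the Dudley metric, because $V(\cdot,f)$ can be discontinuous. We shall work with $V_*$ only.

**Assumption 2.**

(a) There are a constant $L_0$ and a measurable $\overline L_1:\mathbf S\to[0,\infty)$ such that, for all $(x,a),(y,a)\in\mathbb K$,

$$|r(x,a)-r(y,a)|\le L_0\,d(x,y),\qquad d[F(x,a,\xi),F(y,a,\xi)]\le\overline L_1(\xi)\,d(x,y). \tag{3.4}$$

Moreover, $L_1=\mathbb E\overline L_1(\xi)$ satisfies $\alpha L_1<1$.

(b) There is a constant $L$ such that, for all $(x,a)\in\mathbb K$ and $s,s'\in\mathbf S$,

$$d[F(x,a,s),F(x,a,s')]\le L\,\rho(s,s'). \tag{3.5}$$

(c) $A$ is compact, and $A(x)=A$ for every $x$.

As in [1], nothing is required of $\mathbb E\overline L_1(\tilde\xi)$.

**Theorem 2** ([1, Theorem 2]). *Under* (2.2) *and Assumptions* 1 *and* 2,

$$\sup_{x\in\mathfrak X}\Delta(x)\le\frac{2\alpha}{(1-\alpha)^2}\left[\frac b{1-\alpha}+\frac{L_0L}{1-\alpha L_1}\right]\mathbf d(G,\tilde G). \tag{3.6}$$

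*Proof.* Define the discrepancy $\Lambda$ and the model error $e$ on $\mathbb K$ by

$$\Lambda=V_*-r-\alpha PV_*,\qquad e=\alpha(\tilde PV_*-PV_*). \tag{3.7}$$

They are bounded and measurable, since $V_*=V(\cdot,f_*)$. The policy that starts from $x$ with the action $a$ and then follows $f_*$ earns $r(x,a)+\alpha PV_*(x,a)$. This is at most $V_*(x)$, with equality when $a=f_*(x)$. Thus,

$$\Lambda\ge0,\qquad \Lambda(x,f_*(x))=0\quad\text{for all }x. \tag{3.8}$$

*Step 1: the loss in terms of $e$.* By (3.7),

$$r=(V_*-\alpha PV_*)-\Lambda=(V_*-\alpha\tilde PV_*)+e-\Lambda.$$

So (3.2) gives, for every stationary $f$,

$$V(\cdot,f)=V_*-R_f\Lambda, \tag{3.9}$$

$$\tilde V(\cdot,f)=V_*+\tilde R_fe-\tilde R_f\Lambda. \tag{3.10}$$

By (3.8), the series $\tilde R_f\Lambda(x)$ vanishes for $f=f_*$, and for any $f$ it is at least its first term $\Lambda(x,f(x))$. Writing $\eta=\|e\|/(1-\alpha)$, we obtain from (3.10) that

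$$V_*(x)-\eta\;\le\;\tilde V(x,f_*)\;\le\;\tilde V(x,\tilde f_*)\;\le\;V_*(x)+\eta-\Lambda(x,\tilde f_*(x)). \tag{3.11}$$

Hence, $\Lambda(x,\tilde f_*(x))\le2\eta$ for all $x$, and (3.9) yields

$$\Delta=R_{\tilde f_*}\Lambda\le\frac{2\|e\|}{(1-\alpha)^2}. \tag{3.12}$$

*Step 2: the size of $e$.* Let $\ell=L_0/(1-\alpha L_1)$, so that $L_0+\alpha\ell L_1=\ell$. Put

$$M=\sup_{x,y\in\mathfrak X}\{V_*(x)-V_*(y)-\ell\,d(x,y)\},$$

which is finite because $V_*$ is bounded. Given $x$ and $y$, take $a=f_*(x)$, which is admissible at $y$ by Assumption 2(c). By (3.8) and (3.4),

$$\begin{aligned}V_*(x)-V_*(y)&\le r(x,a)-r(y,a)+\alpha\,\mathbb E\{V_*[F(x,a,\xi)]-V_*[F(y,a,\xi)]\}\\&\le L_0\,d(x,y)+\alpha\{M+\ell L_1d(x,y)\}=\ell\,d(x,y)+\alpha M.\end{aligned}$$

Therefore $M\le\alpha M$, so $M\le0$. That is, $V_*$ is $\ell$-Lipschitz.

By (3.5), each function $\varphi(s)=V_*[F(x,a,s)]$ now satisfies $\|\varphi\|+\operatorname{Lip}\varphi\le b/(1-\alpha)+\ell L$. Definition (3.1) gives

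$$\|e\|\le\alpha\left[\frac b{1-\alpha}+\ell L\right]\mathbf d(G,\tilde G).$$

Together with (3.12), this is (3.6). □

**Remark 3.1.** Assumption 1 and compactness served only to provide $f_*$ and $\tilde f_*$. The optimality of $\tilde f_*$ entered the proof of Theorem 2 once, in the middle of (3.11). Suppose, then, only that (2.2) and Assumption 2 hold and that $f_*$ exists. Let a stationary $g$ satisfy $\tilde V(\cdot,g)\ge\tilde V(\cdot,f_*)-\gamma$ for some constant $\gamma\ge0$. The same proof bounds $V_*-V(\cdot,g)$ by the right-hand side of (3.6) plus $\gamma/(1-\alpha)$.

**Remark 3.2.** Inequality (3.12) is the unweighted case of [6, Theorem 2(2)], and it is equivalent to the first step of the proof in [1]. For finite models, sums of $e$ along the approximating process under $f_*$ and $\tilde f_*$ already appear in [8, Lemma 2]. There they bound the difference of the optimal action-value functions, and $\Lambda$ is absent, so a further lemma such as that of [9] is needed to return to the policy. Keeping the first term of $\tilde R_{\tilde f_*}\Lambda$ in (3.11) makes this detour unnecessary.

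## 4 An example

Dropping all terms of a series but one may look wasteful. The following example shows that, for every $\alpha\in(0,1)$, the factor $2\alpha/(1-\alpha)^2$ in (3.6) cannot be replaced by a smaller number depending only on $\alpha$. It uses a one-step loss repeated forever, as in the usual tightness example for greedy policies [16, Ch. 6].

Fix $\varepsilon\in(0,1)$ and put $c=2\alpha\varepsilon(1-\varepsilon)/(1-\alpha)$. Take $\mathfrak X=\{-\varepsilon,0,\varepsilon\}$, $A(x)=A=\{-1,1\}$, and $\mathbf S=\{0,\varepsilon\}$, with the usual distances. Let

$$F(x,a,0)=0,\qquad F(0,a,\varepsilon)=a\varepsilon,\qquad F(\pm\varepsilon,a,\varepsilon)=\pm\varepsilon,$$

$$r(x,-1)=x,\qquad r(x,1)=x-c.$$

Finally, let $\xi\equiv0$ and $\tilde\xi\equiv\varepsilon$, so that $\mathbf d(G,\tilde G)\le\varepsilon$.

Condition (2.2) holds with $b=\varepsilon+c$, and Assumption 1 holds because $A$ is finite. Assumption 2 holds with $L_0=L=1$, $\overline L_1(0)=0$, and $\overline L_1(\varepsilon)=2$, which gives $L_1=0$.

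The real process moves to $0$ whatever the action. Hence, $f_*\equiv-1$ and $V_*(0)=0$.

In the approximating process, the states $\pm\varepsilon$ are absorbing, and the action $-1$ is optimal there. From the state $0$, the initial action $1$ earns $-c+\alpha\varepsilon/(1-\alpha)$ in total, while the initial action $-1$ earns $-\alpha\varepsilon/(1-\alpha)$. Since $c<2\alpha\varepsilon/(1-\alpha)$, we have $\tilde f_*(0)=1$.

When $\tilde f_*$ is applied to the real process started at $0$, the state never changes and $c$ is paid in every period. Thus,

$$\Delta(0)=\frac c{1-\alpha}=\frac{2\alpha\varepsilon(1-\varepsilon)}{(1-\alpha)^2}.$$

The ratio of $\Delta(0)$ to the right-hand side of (3.6) is therefore at least

$$\frac{1-\varepsilon}{1+(\varepsilon+c)/(1-\alpha)},$$

which tends to $1$ as $\varepsilon\to0$.
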